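# When More Data Starts to Help: Source Diversity and the Limits of Adaptation in Multitask Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke and Kpotufe (2022) proved a no-free-lunch theorem for multitask classification when the sample size per task satisfies $n<2/\beta-1$, where $\beta$ is the Bernstein exponent. Hanneke and Xu (2026) obtained a lower bound for every $n$. Both constructions use just two source distributions.

We determine how far constructions with $K$ source distributions can go. If $n\le (K-1)\lceil 2/\beta-2\rceil$, any number of exact copies of the target can be hidden so that every learner has constant excess risk. With one more sample per task, $k$ relevant sources yield the rate $k^{-1/(1+(K-1)\lceil 2/\beta-2\rceil)}$, and no larger fixed sample size improves this exponent. For every VC class, we give lower and upper bounds that match in $n$, $k$ and the VC dimension, up to a squared logarithm. For finite classes, the upper bound does not depend on the number of irrelevant sources. We also solve the variant in which only the number of distinct marginals is bounded.

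## 1 Introduction

A multitask learner receives many datasets and is not told which of them are relevant to its target. Two negative results show that this ignorance is costly, even if all tasks share an optimal classifier. The theorem of Hanneke and Kpotufe (2022) says that relevant sources may be of no use at all, but it requires $n<2/\beta-1$. The theorem of Hanneke and Xu (2026) allows any $n$. Its conclusion is weaker, however: for fixed $n$, the lower bound decays with the same power of the number of relevant sources as the oracle rate.

Is this weakening an artifact of the analysis? Each of the two hard instances mixes one good distribution with one noisy distribution, and we show that for such instances some weakening is unavoidable. Over a finite class, two source distributions can force constant risk **if and only if** $n<2/\beta-1$. For larger $n$ they can still force a risk polynomially larger than the bound of Hanneke and Xu, and we identify the largest such risk.

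The general answer is an exchange rate between diversity and data: each additional source distribution defeats exactly $\lceil 2/\beta-2\rceil$ additional samples per task. The lower bound stacks noisy distributions so that each conceals the next. The upper bound shows that no arrangement does better.

### 1.1 Related Works

The transfer exponent is due to Hanneke and Kpotufe (2019). The multitask model, its oracle rates, and the device of assigning distributions to sources at random are from Hanneke and Kpotufe (2022). Our building blocks are multi-point versions of the fair and noisy sources of Hanneke and Xu (2026). Chakraborty and Maity (2026) study the cost of adaptation in parametric estimation, including the case of clustered sources. There the optimal parameter varies across sources, and Bernstein exponents play no role.

Mixtures of $K$ distributions are identifiable from groups of $2K-1$ samples, and this group size is optimal (Teicher, 1963; Rabani et al., 2014; Vandermeulen and Scott, 2019). Our threshold is a different quantity. For $K\ge2$, it equals $K$ when $\beta\ge2/3$ and exceeds $2K-1$ when $\beta<1/2$.

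Our learner compares counts in opposite tails over many thresholds, an idea from higher criticism and from tests of symmetry (Donoho and Jin, 2004; Arias-Castro and Wang, 2017). It combines pairwise comparisons in the manner of Birgé (2006).

### 1.2 Organization

Section 2 defines the model, and Section 3 describes the rates and their origin. Section 4 treats two source distributions. Section 5 states the general theorems, and Section 6 lists what remains open. The proofs are in the appendices.

## 2 Preliminaries

Let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ have $|\mathcal H|\ge3$ and VC dimension $d<\infty$. We make the usual measurability assumptions. Write $\mathcal E_P(h)$ for the excess 0–1 risk of $h$ over the best member of $\mathcal H$ under $P$. Fix $\beta\in(0,1)$ and $C_\beta,C_\rho\ge2$.

**Definition 2.1 (Bernstein class condition).** A distribution $P$ with optimal classifier $h^*$ satisfies the condition if $P(h\ne h^*)\le C_\beta\,\mathcal E_P(h)^\beta$ for all $h\in\mathcal H$.

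**Definition 2.2 (Transfer exponent).** $P$ has transfer exponent $\rho$ to $\mathcal D$ if $\mathcal E_{\mathcal D}(h)\le C_\rho\,\mathcal E_P(h)^{1/\rho}$ for all $h\in\mathcal H$.

The learner receives independent datasets $Z_t\sim P_t^n$, $t\in[N]$, and returns $\hat h\in\mathcal H$. As in Hanneke and Xu's construction, it has no sample from the target $\mathcal D$. We assume:

1. Some $h^*\in\mathcal H$ is optimal for $\mathcal D$ and for every $P_t$.
2. All these distributions satisfy the Bernstein class condition.
3. At least $k\ge d$ sources are *relevant*, meaning that they have transfer exponent $1$ to $\mathcal D$.

We bound diversity in one of two ways.

- **Model T** ($K\ge2$). There are at most $K$ distinct distributions, or *types*, among $P_1,\dots,P_N$.
- **Model M** ($K\ge1$). There are at most $K$ distinct marginals on $\mathcal X$ among them. The label noise may differ for every source.

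In either model, the adaptive minimax risk is
$$\mathcal R_N=\inf_{\hat h}\ \sup\ \mathbb E\,\mathcal E_{\mathcal D}(\hat h),$$
where the supremum is over all instances with $N\ge k$ sources. The learner may know every numerical parameter, but not which sources are relevant.

Put $\kappa=k/d$. An oracle that knows the relevant sources attains $(n\kappa)^{-1/(2-\beta)}$ up to logarithms. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\beta,C_\beta,C_\rho,K$ and may change from line to line.

## 3 Main Results

### 3.1 Background

Both earlier constructions belong to Model T with $K=2$. Hanneke and Kpotufe hide noiseless sources among noisy ones when $n<2/\beta-1$. Hanneke and Xu take $N\ge n^{n\beta/(1-\beta)}$ and $k\asymp (N n^{n\beta/(2-\beta)})^{1/2}$. Their Theorem 5.2 gives a lower bound of order $(n\sqrt N)^{-1/(2-\beta)}$. The ratio of this bound to the oracle rate depends on $n$ and $\beta$, but does not grow with $k$.

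### 3.2 The Rates

Define
$$q=\tfrac1\beta-1,\qquad p=1+2q=\tfrac2\beta-1,\qquad g=\lceil 2q\rceil,\qquad m_j=1+(j-1)g,\qquad z_j=m_j+2q .$$
Thus $m_1=1$, $z_1=p$ and $m_{j+1}=\lceil z_j\rceil$. The critical sample size is $m_K$. For real $\kappa\ge1$, put $u=n^q/\kappa$ and
$$
\epsilon(n,\kappa)=\frac1n\cdot
\begin{cases}
u^{1/p} & u\ge1,\ \text{either model},\\[2pt]
\max\{u^{1/z_{K-1}},\ \kappa^{-1/m_K}\} & u<1,\ \text{Model T},\\[2pt]
u^{1/(m_K+q)} & u<1,\ \text{Model M}.
\end{cases}
$$
We prove that the worst-case risk is constant for $n<m_K$, and is $\epsilon(n,\kappa)$ up to logarithms for $n\ge m_K$.

The formula shows that $\epsilon$ is nonincreasing in $\kappa$, that $\kappa\epsilon$ is nondecreasing in $\kappa$, and that
$$\epsilon(n,1)=n^{-1/(2-\beta)},\qquad n\,\epsilon(n,\kappa)\ge\min\{u,u^{1/p}\}\ge\min\{u,1\}. \tag{1}$$

Here is the intuition. Compare $h^*$ with one competitor, and say that a dataset has *level* $m$ if the two classifiers disagree on $m$ of its points. Suppose a type has $w$ sources, each with $\lambda<1$ disagreements in expectation. It produces about $w\lambda^m$ datasets of level $m$, and the Bernstein condition forces their labels to favor $h^*$ with bias of order at least $(\lambda/n)^q$.

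If this type dominates level $m$ without revealing $h^*$, then $w\lambda^{m+2q}\lesssim n^{2q}$. It can therefore be arbitrarily abundant at the $g$ levels $m,\dots,m+g-1$, but not at the next one. At those $g$ levels its nearly unbiased labels can conceal another type. So $K-1$ noisy types cover $(K-1)g$ levels, and a dataset has only $n$ nonzero levels available.

## 4 The Two-Type Case

For the family containing both earlier constructions, our theorems read as follows. Let
$$\Lambda=\log\big(en\min\{N,|\mathcal H|\}\big).$$

**Corollary 4.1.** *Consider Model T with $K=2$. If $n<2/\beta-1$, then $\mathcal R_N\ge1/10$ for some $N$. If $n\ge2/\beta-1$, put*
$$\epsilon_2=(n\kappa^{\beta})^{-1/(2-\beta)}+n^{-1}\kappa^{-1/\lceil 2/\beta-1\rceil}.$$
*Then $\mathcal R_N\ge c\,\epsilon_2$ for some $N\le Cd\kappa^C$, and $\mathcal R_N\le C\Lambda^2\epsilon_2$ for every $N$.*

The first assertion is essentially the theorem of Hanneke and Kpotufe. The upper bound shows that its restriction on $n$ is necessary with two types. For finite $\mathcal H$ and $n\ge2/\beta-1$, the risk tends to zero as $k\to\infty$, uniformly in $N$.

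The lower bound improves that of Hanneke and Xu polynomially. Its first term replaces the oracle's $\kappa$ by $\kappa^\beta$, and is attained with $N\asymp d\kappa^2$. For constant $d$ this gives $(nN^{\beta/2})^{-1/(2-\beta)}$ in place of $(nN^{1/2})^{-1/(2-\beta)}$. The second term is at least as large as the first once $\kappa$ is large. No two-type construction can improve on $\epsilon_2$ by more than $C\Lambda^2$.

## 5 The Exchange Rate between Diversity and Data

### 5.1 The Lower Bound

**Theorem 5.1.** *In either model, for every $\mathcal H$, $n\ge1$ and $k\ge d$, there is $N\le Cd\kappa^C$ such that*
$$\mathcal R_N\ \ge\ \begin{cases}1/10 & n<m_K,\\ c\,\epsilon(n,\kappa) & n\ge m_K.\end{cases}$$
*In the hard instances, $h^*$ is the Bayes classifier of every task and at least $k$ sources equal the target. The bound also holds for improper learners.*

### 5.2 A Matching Learner

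For a block of labeled examples and classifiers $h,h'$, define
$$M=\sum_i\mathbf 1\{h(x_i)\ne h'(x_i)\},\qquad S=\sum_i\big(\mathbf 1\{h(x_i)\ne y_i\}-\mathbf 1\{h'(x_i)\ne y_i\}\big).$$

> **Algorithm 1.** For each $\omega=(r,m,m',s)\in[n]^4$, cut every dataset into $r$ blocks of length $\lfloor n/r\rfloor$, discarding the remainder. Let $\hat a_\omega(h,h')$ be the number of blocks with $m\le M\le m'$ and $S\ge s$. Return $\hat h\in\mathcal H$ minimizing
> $$\Gamma(h)=\max_{h'\in\mathcal H,\ \omega}\Big(\sqrt{\hat a_\omega(h,h')}-\sqrt{\hat a_\omega(h',h)}\Big).$$

The algorithm does not use $k$, $K$, $\beta$, or a confidence level.

**Theorem 5.2.** *In either model, let $n\ge m_K$. With probability at least $1-\delta$, simultaneously for all $d\le k\le N$, the $k$-th largest of $\mathcal E_{P_1}(\hat h),\dots,\mathcal E_{P_N}(\hat h)$ is at most*
$$C\big(\Lambda+\log(1/\delta)\big)^2\,\epsilon(n,k/d).$$
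*Consequently, $\mathcal R_N\le C\Lambda^2\epsilon(n,\kappa)$ for every $N$.*

If $k$ sources have transfer exponent $\rho$, the same event bounds the target risk by $C_\rho$ times the displayed quantity raised to the power $1/\rho$.

**Corollary 5.3.** *Fix $n$ and a finite class $\mathcal H$. As $k\to\infty$, with constants that may also depend on $n$ and $\mathcal H$,*
$$\sup_N\mathcal R_N\asymp\begin{cases}1 & n\le (K-1)\lceil2/\beta-2\rceil,\\ k^{-1/m_K} & \text{otherwise, in Model T},\\ k^{-1/(m_K+q)} & \text{otherwise, in Model M}.\end{cases}$$
*For infinite VC classes, the same holds up to factors $k^{o(1)}$ when the supremum is over $N\le\exp(\log^2k)$.*

For example, at $\beta=1/2$ the critical sample size is $2K-1$. From there on, the rate is $k^{-1/(2K-1)}$ with $K$ types and $k^{-1/(2K)}$ with $K$ marginals. The oracle rate is $k^{-2/3}$.

## 6 Discussion and Future Research

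When diversity is bounded, the $m_K$-th sample per task turns a hopeless problem into a learnable one. Further samples reduce the risk, but leave its asymptotic exponent in $k$ unchanged. Three questions remain.

**Infinite classes.** Our upper bound is independent of $N$ only for finite classes. We do not know which infinite classes admit such a bound.

**A prescribed number of tasks.** Theorem 5.1 chooses $N$, polynomially in $k$. We have not determined the rate for each triple $(n,k,N)$, nor the dependence of the constants on $K$.

**Computation.** Algorithm 1 is a min–max problem over $\mathcal H$. We make no claim that it is efficient.

## Appendix A. Proof of Theorem 5.1

### A.1 Reduction to Mixtures

Let $d'=\max\{d-1,1\}$. There are points $x_0,\dots,x_{d'}$ and a label $y_0$ such that, for each $\sigma\in\{\pm1\}^{d'}$, some $h_\sigma\in\mathcal H$ takes the values $(y_0,\sigma)$ on them. For $d\ge2$ this follows from shattering. For $d=1$, among three distinct classifiers some two agree at one point and disagree at another.

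A *component* is a triple $(w,\lambda,b)$ with $w>0$, $v:=\lambda/n\in(0,1/2]$ and $v^q\le b\le1$. Its distribution $P^\sigma$ puts mass $1-v$ on $(x_0,y_0)$. It puts mass $v/d'$ on each $x_i$, $i\ge1$, with $\mathbb E[Y\mid x_i]=b\sigma_i$.

The Bayes classifier is $h_\sigma$, and the Bernstein condition holds with constant $2$. Indeed, a classifier that is wrong at $x_0$ has excess risk at least $1/2$. Any other classifier, wrong on a fraction $\alpha$ of the remaining points, has disagreement $\alpha v\le(\alpha vb)^\beta$.

A *population* is a list of at most $K+1$ components. One of them, indexed by $*$, is the target and has weight $w_*=64\kappa$. Put
$$\bar w=\sum_jw_j,\qquad F_j^\sigma=w_j(P_j^\sigma)^n,\qquad F^\sigma=\sum_jF_j^\sigma,\qquad \Delta=\max_{\sigma,\sigma'}\sum_o\frac{(F^\sigma(o)-F^{\sigma'}(o))^2}{F^\sigma(o)+F^{\sigma'}(o)}.$$
Here $o$ ranges over datasets of size $n$, the vectors $\sigma,\sigma'$ differ in one coordinate, and $0/0=0$.

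**Lemma A.1.** *Suppose $d'\Delta\le1/8$, and let $N=\lceil d'\bar w\rceil$. For every learner there are a vector $\sigma$ and an assignment of components to the $N$ sources, with at least $k$ copies of the target, for which the expected target excess risk is at least $\lambda_*b_*/(5n)$.*

*Proof.* We use Assouad's argument. Draw $\sigma$ uniformly, and independently give each source component $j$ with probability $w_j/\bar w$. Given $\sigma$, the datasets are i.i.d. with law $F^\sigma/\bar w$.

The squared Hellinger distance $\sum(\sqrt P-\sqrt Q)^2$ is subadditive over products, is at most $\sum(P-Q)^2/(P+Q)$, and bounds the squared total variation. Hence the laws of the data under neighboring $\sigma,\sigma'$ have squared total variation at most $N\Delta/\bar w\le2d'\Delta\le1/4$. The fraction $\alpha$ of the points $x_1,\dots,x_{d'}$ that the learner misclassifies therefore has $\mathbb E\alpha\ge1/4$.

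The number of copies of the target is binomial with mean at least $d'w_*\ge32k$. By Chernoff's bound it is below $k$ with probability at most $e^{-4}<1/20$. So $\mathbb E[\alpha;\ \text{at least }k\text{ copies}]\ge1/5$. The target excess risk is at least $\alpha\lambda_*b_*/n$, and averaging finishes the proof. ∎

### A.2 Masks and Towers

Fix $\eta>0$, depending only on $\beta$ and $K$, small enough for the finitely many requirements below. A component is a *mask* if $\lambda\le1/2$ and $b\le1/2$. At level $m$, we call component $j$

- *rare* if $w_j\lambda_j^m\le\eta$;
- *masked* if $(w_j\lambda_j^mb_j)^2\le\eta\,w_i\lambda_i^m$ for some mask $i$, possibly $i=j$.

**Lemma A.2.** *If every component is rare or masked at each level $m\in[n]$, then $d'\Delta\le1/8$.*

*Proof.* Let $\sigma,\sigma'$ differ at coordinate $l$. By Cauchy–Schwarz, the sum defining $\Delta$ is at most
$$(K+1)\sum_j\sum_o\frac{(F_j^\sigma(o)-F_j^{\sigma'}(o))^2}{F^\sigma(o)+F^{\sigma'}(o)}.$$
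Only datasets containing $x_l$ contribute. At most $\binom nm\frac m{d'}(2d')^m$ of these have exactly $m$ points different from $x_0$. For such a dataset,
$$F_j^\sigma(o)=w_j\Big(\frac{v_j}{2d'}\Big)^m(1-v_j)^{n-m}\prod_{e=1}^m(1\pm b_j),$$
with signs determined by $o$ and $\sigma$. Convexity on $[0,1]$ gives $(1+b)^m-(1-b)^m\le2^mb$, so
$$|F_j^\sigma(o)-F_j^{\sigma'}(o)|\le w_j(v_j/d')^mb_j.$$

If $j$ is rare at level $m$, bound each summand by this absolute difference. The level contributes at most $\eta\,m2^m/(d'm!)$.

If $j$ is masked by $i$, use $(1-v_i)^n\ge1/2$ to bound the denominator below by $\frac12w_i(v_i/4d')^m$. The level contributes at most
$$\frac{2m8^m}{d'\,m!}\cdot\frac{(w_j\lambda_j^mb_j)^2}{w_i\lambda_i^m}\le\frac{2m8^m}{d'\,m!}\,\eta .$$
Summing over $m$ and $j$ gives $d'\Delta\le16e^8(K+1)^2\eta\le1/8$. ∎

Let $\gamma=2q+1-g\in(0,1]$, so that $m_{j+1}-1=z_j-\gamma$. For $J\le K$ and $0<\tau\le\min\{1/2,2^{-1/q}\}$, the *tower of height $J$ with top $\tau$* consists of the $J$ masks
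$$\lambda_J=\tau,\qquad \lambda_{j-1}=\lambda_j^{2z_j/\gamma},\qquad b_j=(\lambda_j/n)^q,\qquad w_j=\eta\,n^{2q}\lambda_j^{-z_j}.$$
Their total weight is at most $Kn^{2q}\tau^{-C}$.

**Lemma A.3.** *Every component of a tower is masked at every level.*

*Proof.* We have
$$w_j\lambda_j^m=\eta n^{2q}\lambda_j^{m-z_j},\qquad w_j\lambda_j^mb_j=\eta n^q\lambda_j^{m-m_j-q}. \tag{2}$$
If $m\ge m_j$, then $(w_j\lambda_j^mb_j)^2=\eta\,w_j\lambda_j^m\cdot\lambda_j^{m-m_j}$, so $j$ masks itself. If $m<m_j$, then $j\ge2$ and $m\le z_{j-1}-\gamma$. In that case
$$\eta\,w_{j-1}\lambda_{j-1}^m\ge\eta^2n^{2q}\lambda_{j-1}^{-\gamma}=\eta^2n^{2q}\lambda_j^{-2z_j}\ge(w_j\lambda_j^mb_j)^2. \qquad∎$$

### A.3 The Five Constructions

In (i)–(iv), the population is a tower together with a noiseless target, $b_*=1$. For small $\eta$, each choice of $\tau$ and $\lambda_*$ below is admissible. By Lemmas A.1–A.3, it suffices to check that the target is rare or masked at each level. The risk is then at least $\lambda_*/(5n)$.

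Constructions (i)–(iii) have height $K-1$, and hence $K$ types. By (2), their top component satisfies
$$\eta\,w_{K-1}\tau^m\ge\eta^2\tau^{-\gamma}\qquad\text{for }m<m_K. \tag{3}$$

**(i) $n<m_K$.** Here $K\ge2$. Take $\lambda_*=n/2$ and $\tau=(\eta/(w_*n^n))^{2/\gamma}$. Every level $m\le n$ is below $m_K$, so (3) masks the target. The risk is at least $1/10$, in both models.

**(ii) $u<1$, Model T.** Take $\lambda_*=(\eta/w_*)^{1/m_K}$ and $\tau=(\eta/w_*)^{2/\gamma}$. The target is masked by (3) for $m<m_K$, and is rare for $m\ge m_K$. The risk is at least $c\,n^{-1}\kappa^{-1/m_K}$.

**(iii) $u<1$, Model T.** Take $\lambda_*=(\eta n^q/w_*)^{1/z_{K-1}}$ and $\tau=\lambda_*^2$. At every level,
$$(w_*\lambda_*^m)^2=\eta^2n^{2q}\tau^{m-z_{K-1}}=\eta\,w_{K-1}\tau^m .$$
The risk is at least $c\,n^{-1}u^{1/z_{K-1}}$.

**(iv) $u<1$, Model M.** Take height $K$ and $\lambda_*=\tau=(\eta n^q/w_*)^{1/(m_K+q)}$. The target has the same marginal as the top component, so there are $K$ marginals. By (2), $w_*\lambda_*^m=w_K\tau^mb_K$. Thus whichever component masks the top also masks the target. The risk is at least $c\,n^{-1}u^{1/(m_K+q)}$.

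In these four cases $\tau\ge c\kappa^{-C}$ and $n^q\le C\kappa$. Hence $N\le Cd\kappa^C$.

**(v) $u\ge1$, either model.** Use two components, $0$ and $*$, with a common $\lambda=nv$:
$$w_0=w_*^2/\eta,\qquad \lambda=(\eta u/64)^{2/p},\qquad b_0=v^q,\qquad b_*=\min\{1,\lambda^{-1/2}\}.$$
Then $\lambda b_0^2=nv^p=\eta/w_0$. For small $\eta$ this gives $v\le1/2$ and $b_0\le\min\{1/2,b_*\}$.

Fix neighbors $\sigma,\sigma'$ and let $R=P_0^\sigma$. For $j\in\{0,*\}$, let $f$ and $f'$ be the densities of $P_j^\sigma$ and $P_j^{\sigma'}$ with respect to $R$, and put $\phi=f'-f$. Norms are in $L^2(R)$ or $L^2(R^n)$. Each of the $2d'$ atoms away from $x_0$ has $R$-mass at least $v/(4d')$. Therefore
$$\|f-1\|^2,\ \|f'-1\|^2\le8vb_*^2\le8/n,\qquad \|\phi\|^2\le8vb_j^2/d'.$$
Let $f_s=f+s\phi$ for $s\in[0,1]$. Then $\|f_s\|^2=1+\|f_s-1\|^2\le1+8/n$ and $\langle\phi,1\rangle=0$, so
$$\|\partial_sf_s^{\otimes n}\|^2=n\|\phi\|^2\|f_s\|^{2n-2}+n(n-1)\langle\phi,f_s-1\rangle^2\|f_s\|^{2n-4}\le9e^8n\|\phi\|^2.$$
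Integrating in $s$ gives $\|f^{\otimes n}-f'^{\otimes n}\|^2\le72e^8\lambda b_j^2/d'$. Since $F^\sigma\ge w_0R^n$,
$$d'\Delta\le\frac{144e^8}{w_0}\big(w_0^2\lambda b_0^2+w_*^2\lambda b_*^2\big)\le288e^8\eta\le1/8 .$$
Lemma A.1 gives risk at least $\min\{\lambda,\sqrt\lambda\}/(5n)\ge c\,n^{-1}u^{1/p}$, with $N\le Cd\kappa^2$. This proves Theorem 5.1. ∎

## Appendix B. Proof of Theorem 5.2 and the Corollaries

### B.1 A Deterministic Bound

Consider finitely many pairs $(v_t,b_t)\in[0,1]^2$ with $b_t\ge C_\beta^{-1/\beta}v_t^q$. Assume that the $v_t$ take at most $K$ values (Model M), or that the pairs do (Model T). Let $M_t\sim\mathrm{Bin}(n,v_t)$. Given $M_t$, let $S_t$ be a sum of $M_t$ independent signs with mean $b_t$. For $m,m',s\in[n]$, put
$$a^\pm=\sum_t\mathbb P(m\le M_t\le m',\ \pm S_t\ge s).$$

**Lemma B.1.** *There is a constant $C_1\ge1$ with the following property. Let $n\ge m_K$ and $L\ge1$, and suppose that*
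$$\sqrt{a^+}-\sqrt{a^-}\le\sqrt L\qquad\text{for all }m,m',s\in[n]. \tag{4}$$
*If $k\ge C_1L$ indices satisfy $nv_tb_t\ge\nu$, then $\nu\le C\ell\,n\,\epsilon(n,k/L)$, where $\ell=\log(enL)$.*

*Proof.* In this proof $u=Ln^q/k$. We choose $C_1$ last, and no other constant depends on it. Assume $\nu>0$, and discard the indices with $v_t=0$.

Group the indices by $v_t$ in Model M, and by $(v_t,b_t)$ in Model T. There are $K'\le K$ groups. Order them so that their values of $nv$ satisfy $\lambda_1\le\dots\le\lambda_{K'}$. Let $N_j$ be the size of group $j$, and put
$$\bar\lambda_j=\min\{\lambda_j,1\},\qquad W(m)=\sum_jN_j\bar\lambda_j^m .$$
Some group $j_*$ contains at least $k/K$ indices with $nv_tb_t\ge\nu$. Call these indices *strong*. Write $\lambda=\lambda_{j_*}$ and $\bar\lambda=\bar\lambda_{j_*}$, and note that $\lambda\ge\nu$.

Let $\pi_t(m)=\mathbb P(M_t\ge m)$ and $A_m=\sum_t\pi_t(m)$. With $m'=n$ and $s=1$, (4) gives $a^+-a^-\le\sqrt{2LA_m}$. By Lemma C.1,
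$$\sum_t\pi_t(m)\min\{1,b_t\sqrt m\}\le C\sqrt{LA_m}\qquad(m\in[n]). \tag{5}$$

For $m\le m_K$ and $t$ in group $j$, we have $c\bar\lambda_j^m\le\pi_t(m)\le\bar\lambda_j^m$. The upper estimate is a union bound. For the lower one, take $m$ disjoint sets of $\lfloor n/m\rfloor$ trials and require a success in each. Thus
$$\sum_j\bar\lambda_j^m\sum_{t\in\text{group }j}b_t\le C\sqrt{LW(m)}\qquad(m\le m_K). \tag{6}$$

**Step 1: each group covers at most $g$ levels.** We show by induction on $j\le K'$ that
$$W(m_j)\le CLn^{2q}\bar\lambda_j^{-2q}. \tag{7}$$
For $i<j$ we have $m_j\ge m_i+2q$. The induction hypothesis therefore gives
$$N_i\bar\lambda_i^{m_j}\le W(m_i)\bar\lambda_i^{2q}\le CLn^{2q}.$$
So $W(m_j)\le CLn^{2q}+V$, where $V=\sum_{i\ge j}N_i\bar\lambda_i^{m_j}$. Every index in a group $i\ge j$ has $b_t\ge c(\bar\lambda_j/n)^q$, so (6) yields
$$V(\bar\lambda_j/n)^q\le C\sqrt{L(Ln^{2q}+V)}.$$
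Either $V\le Ln^{2q}$, or this inequality gives $V\le CLn^{2q}\bar\lambda_j^{-2q}$. Both cases imply (7).

Strong indices have $b_t\ge\nu/\lambda$. Combining (6) and (7) at level $m_{j_*}$ gives
$$\nu\,\bar\lambda^{\,m_{j_*}+q}/\lambda\le Cu. \tag{8}$$

**Step 2: $\lambda\le1$.** Here $\nu\le1$, so by (1) we may assume $u<1$. Since $\lambda\ge\nu$, (8) gives $\nu^{m_{j_*}+q}\le Cu$. This settles Model M. It also settles Model T when $j_*<K$, because then $m_{j_*}+q\le z_{K-1}$.

It remains to treat Model T with $j_*=K$. Let $b$ be the common bias of this group, and put $H(m)=\sum_{i<K}N_i\lambda_i^m$. By (6),
$$N_K\lambda^mb\le C\sqrt{L(N_K\lambda^m+H(m))}\qquad(m\le m_K).$$
If $N_K\lambda^{m_K}\ge H(m_K)$, then $N_K\lambda^{m_K}b^2\le CL$. As $m_K\ge2$, this implies $\nu^{m_K}\le CL/k$, as required.

Otherwise $N_K\lambda^m<H(m)$ for every $m\le m_K$, because $H(m)/\lambda^m$ is nonincreasing. Hence $k^2\nu^{2m}\le CLH(m)$ for these $m$. Put $\tau=\lambda_{K-1}$. By (7), $H(m_{K-1})\le CLn^{2q}\tau^{-2q}$, and also $H(m_K)\le\tau^gH(m_{K-1})$. Therefore
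$$\nu^{2m_{K-1}}\tau^{2q}\le Cu^2,\qquad \nu^{2m_K}\tau^{2q-g}\le Cu^2 .$$
Use the first inequality if $\tau\ge\nu^2$. Use the second, together with $2q-g\le0$, if $\tau<\nu^2$. In both cases $\nu^{z_{K-1}}\le Cu$.

**Step 3: $1<\lambda\le C_2\ell$,** where the constant $C_2$ is chosen in Step 4. By (8) and $\nu\le\lambda$, we have $\nu\le C\ell\min\{u,1\}$. This suffices by (1).

**Step 4: $\lambda>C_2\ell$.** Now $\bar\lambda_{K'}=1$, so (7) gives
$$A_{m_K}\le W(m_K)\le CLn^{2q}. \tag{9}$$
Let $m=\lfloor\lambda\rfloor$, and take $C_2$ large enough that $m\ge\max\{m_K,6\}$. If $nv_t\le m/(2e)$, then
$$\pi_t(m)\le(env_t/m)^m\le2^{-m}\min\{nv_t,1\}^{m_K}.$$
By (9), for large $C_2$ these indices contribute at most $1$ to $A_m$.

Every other index has $b_t\sqrt m\ge c\zeta$, where $\zeta=\lambda^{p/2}n^{-q}$. So (5) gives $(A_m-1)\min\{1,\zeta\}\le C\sqrt{LA_m}$, and hence
$$A_m\le CL\max\{1,\zeta^{-2}\}.$$
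A binomial variable is at least the floor of its mean with probability at least $1/2$ (Kaas and Buhrman, 1980). Strong indices therefore have $\pi_t(m)\ge1/2$. If $\zeta\ge1$, we would get $k/(2K)\le A_m\le CL$, which is false for large $C_1$. Thus $\zeta<1$. With $\theta=\nu/\sqrt\lambda$, applying (5) to the strong indices gives
$$\min\{1,\theta\}\,\lambda^{p/2}\le Cu. \tag{10}$$

We next show that $\theta\le C_3\sqrt\ell$ for a large constant $C_3$. Suppose not. Then $s=\lceil\nu/2\rceil\ge m_K$. Consider (4) for the triple $(s,\ \min\{n,\lfloor2\lambda\rfloor\},\ s)$.

A strong index has $\mathbb ES_t\ge\nu$, and both $S_t$ and $M_t$ have variance at most $\lambda$. By Chebyshev's inequality, it contributes at least $1-4/\theta^2-1/\lambda\ge1/2$ to $a^+$. So $a^+\ge k/(2K)$. On the other hand, Hoeffding's inequality conditional on $M_t$, together with (9), gives
$$a^-\le A_s\,e^{-s^2/(4\lambda)}\le CLn^{2q}e^{-\theta^2/16}\le1 .$$
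For large $C_1$ this contradicts (4).

Now (10) implies $\theta\lambda^{p/2}\le C\sqrt\ell\,u$. We have both $\nu\le\theta\lambda^{p/2}$ and $\nu=\theta^{1-1/p}(\theta\lambda^{p/2})^{1/p}$. Hence $\nu\le C\sqrt\ell\min\{u,u^{1/p}\}$, and (1) completes the proof. ∎

### B.2 Analysis of Algorithm 1

Let $a_\omega=\mathbb E\hat a_\omega$ and $\Lambda_\delta=\Lambda+\log(1/\delta)$. By Sauer's lemma, $\mathcal H$ has at most $G=\min\{|\mathcal H|,(2nN+1)^d\}$ patterns on any $2nN$ points. For fixed $\omega$, the blocks are independent. The indicators counted by $\hat a_\omega$, indexed by $(h,h')$, have at most $G^2$ patterns on a doubled sample of blocks.

Apply Lemma C.2 and take a union bound over $\omega$. With probability at least $1-\delta$,
$$\Big|\sqrt{\hat a_\omega(h,h')}-\sqrt{a_\omega(h,h')}\Big|\le\xi:=\sqrt2+\sqrt{2\log(4n^4G^2/\delta)}$$
for all $\omega,h,h'$. Here $\xi^2\le Cd\Lambda_\delta$. We work on this event.

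For $h\in\mathcal H$, write $v_t=P_t(h\ne h^*)$ and $\mathcal E_{P_t}(h)=v_tb_t$, taking $b_t=1$ if $v_t=0$. Then $b_t\in[0,1]$, and the Bernstein condition gives $b_t\ge C_\beta^{-1/\beta}v_t^q$. For the pair $(h,h^*)$, the statistics $(M,S)$ of a block have the law described in B.1, with $n$ replaced by the block length.

Because $b_t\ge0$, we have $a_\omega(h^*,h)\le a_\omega(h,h^*)$ for every $h$. Hence $\Gamma(\hat h)\le\Gamma(h^*)\le2\xi$, and so
$$\sqrt{a_\omega(\hat h,h^*)}-\sqrt{a_\omega(h^*,\hat h)}\le4\xi\qquad\text{for all }\omega .$$
For each $r$, the $Nr$ blocks thus satisfy (4) with $h=\hat h$ and $L=\max\{16\xi^2,d\}$. We have $L\le Cd\Lambda_\delta$. Since $d\le\min\{N,|\mathcal H|\}$, we also have $\ell=\log(enL)\le C\Lambda_\delta$.

Let $\mu$ be the $k$-th largest source excess risk of $\hat h$.

*Case $k\ge C_1L$.* Lemma B.1 with $r=1$ gives
$$\mu\le C\ell\,\epsilon(n,k/L)\le C\ell\,(L/d)\,\epsilon(n,\kappa)\le C\Lambda_\delta^2\,\epsilon(n,\kappa).$$

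*Case $k<C_1L$.* Let $r=\lceil C_1L/k\rceil$, so that $r\kappa\le C\Lambda_\delta$. We claim that $\mu\le C\ell r\,n^{-1/(2-\beta)}$. If $n<m_Kr$, this follows from $\mu\le1$.

Otherwise the block length $n'=\lfloor n/r\rfloor$ is at least $\max\{m_K,n/(2r)\}$. At least $kr\ge C_1L$ blocks come from sources with excess risk at least $\mu$. Lemma B.1 and (1) give
$$\mu\le C\ell\,\epsilon(n',1)=C\ell\,(n')^{-1/(2-\beta)},$$
which proves the claim. Finally, $n^{-1/(2-\beta)}=\epsilon(n,1)\le\kappa\,\epsilon(n,\kappa)$. So again $\mu\le C\Lambda_\delta^2\epsilon(n,\kappa)$.

Among $k$ relevant sources, at least one has excess risk at most $\mu$. Therefore $\mathcal E_{\mathcal D}(\hat h)\le C_\rho\mu$. The algorithm does not depend on $\delta$, so integrating the tail bound gives the bound on $\mathcal R_N$. ∎

### B.3 The Corollaries

For $K=2$ we have $z_1=p$ and $m_2=\lceil p\rceil$. Also $n^{-1}u^{1/p}=(n\kappa^\beta)^{-1/(2-\beta)}$. Hence $\epsilon\le\epsilon_2\le2\epsilon$, and Corollary 4.1 follows from the two theorems. The first term of $\epsilon_2$ comes from constructions (iii) and (v), both of which have $\bar w\asymp\kappa^2$ when $K=2$.

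For Corollary 5.3, fix $n$. For large $k$ we have $u<1$, and $z_{K-1}\le m_K$. So $\epsilon$ is of order $k^{-1/m_K}$ in Model T and $k^{-1/(m_K+q)}$ in Model M. For finite classes, $\Lambda$ is bounded uniformly in $N$. For $N\le\exp(\log^2k)$, we have $\Lambda^2=k^{o(1)}$, and this range includes the value of $N$ in Theorem 5.1 once $k$ is large. ∎

## Appendix C. Technical Lemmas

Both lemmas are standard, and we include proofs for completeness.

**Lemma C.1.** *Let $S$ be a sum of $M\ge1$ independent signs with mean $b\in[0,1]$. For an absolute constant $c>0$,*
$$\psi_M(b):=\mathbb P(S>0)-\mathbb P(S<0)\ge c\min\{1,b\sqrt M\}.$$

*Proof.* Deleting a random sign from an even number of signs preserves a strict majority and breaks a tie fairly. So $\psi_{2l+2}=\psi_{2l+1}$. Differentiating in each coordinate gives
$$\psi_{2l+1}'(b)=(2l+1)\binom{2l}{l}4^{-l}(1-b^2)^l .$$
This is nonnegative on $[0,1]$. For $M\in\{2l+1,2l+2\}$, it is at least $c\sqrt M$ on $[0,M^{-1/2}]$. Integrate from $\psi_M(0)=0$. ∎

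**Lemma C.2 (Vapnik–Chervonenkis symmetrization).** *Let $U_1,\dots,U_T$ be independent. Let $\mathcal F$ be a class of $\{0,1\}$-valued functions with at most $G'$ patterns on any $2T$ points. Put $\hat a_f=\sum_if(U_i)$ and $a_f=\mathbb E\hat a_f$. For $x>0$,*
$$\mathbb P\Big(\sup_f\big|\sqrt{\hat a_f}-\sqrt{a_f}\big|>\sqrt2+x\Big)\le4G'e^{-x^2/2}.$$

*Proof.* Let $\hat a_f'$ be computed from an independent copy $(U_i')$. For fixed $f$ with $a_f>0$,
$$\mathbb E\big(\sqrt{\hat a_f'}-\sqrt{a_f}\big)^2\le\mathrm{Var}(\hat a_f')/a_f\le1 .$$
So $|\sqrt{\hat a_f'}-\sqrt{a_f}|\le\sqrt2$ with probability at least $1/2$, and this is trivial if $a_f=0$. The probability in the lemma is therefore at most twice the probability that $|\sqrt{\hat a_f}-\sqrt{\hat a_f'}|>x$ for some $f$.

That event implies $|\hat a_f-\hat a_f'|>x\sqrt{\hat a_f+\hat a_f'}$. Condition on the unordered pairs $\{U_i,U_i'\}$. Then $\hat a_f+\hat a_f'$ is fixed, and $\hat a_f-\hat a_f'$ is a Rademacher sum whose squared coefficients total at most $\hat a_f+\hat a_f'$. Hoeffding's inequality and a union bound over the $G'$ patterns bound the probability of the event by $2G'e^{-x^2/2}$. ∎
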